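\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Block Error Probability of Linear Compression Codes in Networks:\\ the Bernoulli Source Is the Worst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Slepian--Wolf compression by arbitrary binary linear codes of length $N$, each preceded by a random permutation of its input. Suppose that the code at terminal $t$ recovers a Bernoulli$(p_t)$ vector with block error probability $\eps_t$. We prove that any correlated data satisfying the Slepian--Wolf conditions at the rates $h(p_t)-\delta$ can then be jointly recovered with block error probability $O(\sum_t\eps_t+e^{-cN})$, apart from an unavoidable spin-flip ambiguity that a few extra bits remove. The constants depend only on $\delta$ and the number of terminals. Nothing is assumed about the memory of the sources or the weight spectra of the codes. It follows that all linear codes that achieve capacity on the binary symmetric channel achieve, once interleaved, the whole Slepian--Wolf region of every ergodic source. It also follows that the region which Gallager codes of finite connectivity guarantee for all sources is determined exactly by their Bernoulli thresholds.
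\end{abstract}

Data that enter a network at different places are usually correlated, both with each other and with their own past. A terminal sees only its own data, and its code is often fixed before the correlations are known. Codes, on the other hand, are mostly designed and tested on the simplest source, a string of independent biased bits. It is therefore important to know what such a test guarantees.

For one terminal the limit of compression is the entropy \cite{Shannon}, and the Lempel--Ziv algorithm reaches it without a model of the source \cite{LZ}. Slepian and Wolf (SW) found the limit for separate terminals \cite{SW}, and Cover extended it to ergodic sources \cite{Cover}. Their theorems are proved with random codes and say nothing about any code that one already has.

Murayama \cite{Murayama} analyzed Gallager's sparse matrices \cite{Gallager} in the SW setting by the replica method. For infinite connectivity he found four phases, whose boundaries reproduce the SW region for an arbitrary source. For finite connectivity his equations depend on the source in detail. He solved them numerically for one memoryless family, and the boundaries turned out to be nearly optimal already with three ones per column. This leaves two questions. Does a code of finite connectivity remain nearly optimal on \emph{every} source? And which property of a code is responsible?

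The rigorous results known to us cover special cases. Union bounds handle general sources, but reach the optimal rates only when the weight spectrum is close to that of a random code \cite{MacKay,SF,MUW}. A random permutation turns any noise of bounded Hamming weight into nearly independent noise \cite{BBR,Lipton}, but a source of low entropy need not have low weight. \c{S}a\c{s}o\u{g}lu \cite{Sasoglu} showed that a code for the binary symmetric channel (BSC) works on every \emph{memoryless} symmetric channel of the same capacity, with a loss of a factor of order $N$ in the error probability. Memory and multiple users have been treated one code family at a time, as for polar codes \cite{ST} and spatially coupled codes \cite{Yedla}. Reed--Muller codes achieve the capacity of the BSC under block error \cite{AS}. With block scrambling they have vanishing symbol error up to the symmetric capacity of injective indecomposable finite-state channels, for which block error was left open \cite{PKCR}. Two unpermuted Reed--Muller codes can miss part of a multiple-access region, and permuting one of them has been suggested as a remedy \cite{ASAU}.

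In this letter we answer both questions by a comparison theorem for all codes. After random interleaving, the block error probability on any correlated sources is at most a constant times the block error probability on Bernoulli sources of slightly larger entropy, plus an exponentially small term. The theorem concerns the thermodynamic limit of decoding, and our decoder is not computationally efficient.

We first fix the setting. There are $L$ terminals, each holding a word $x_t\in\Omega=\{0,1\}^N$. Words are added modulo 2, and $|x|$ is the Hamming weight. Entropies and $\log$ are in base 2. We write $h$ for the binary entropy, $h^{-1}$ for its inverse with values in $[0,1/2]$, and $p*q=p(1-q)+q(1-p)$. For $T\subset\{1,\dots,L\}$ and $r\in[0,1]^L$ put $x_T=(x_t)_{t\in T}$ and $r(T)=\sum_{t\in T}r_t$.

Call $\cS\subset\Omega^L$ \emph{$r$-thin} if, for every nonempty $T$, at most $2^{Nr(T)}$ elements of $\cS$ share any given value of $x_{T^c}$. This is the combinatorial form of the SW conditions. Indeed, for any source $X$ with side information $W$ at the decoder, the set
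\begin{equation}
\cS_w=\{x:\ P(x_T\mid x_{T^c},w)\ge 2^{-Nr(T)}\ \text{for all nonempty }T\}
\label{typical}
\end{equation}
is $r$-thin. For an ergodic source and $r$ inside its SW region, $\Pr(X\in\cS_W)\to1$ by the Shannon--McMillan theorem.

Terminal $t$ has a binary matrix $A_t$. It draws an independent uniform permutation $\pi_t$, known to the decoder, and sends $A_t\pi_tx_t$, where $(\pi x)_j=x_{\pi(j)}$. The decoder can choose $Y_t$ uniformly among the solutions of $A_tY_t=A_t\pi_tx_t$. Then
\begin{equation}
Y_t=U_t+\pi_tx_t,\qquad t=1,\dots,L,
\label{model}
\end{equation}
where the $U_t$ are uniform on the codes $\cC_t=\ker A_t$ and independent of each other and of $\pi$. We work with (\ref{model}), in which the decoder sees $(\pi,Y)$, and we allow $\cC_t$ to be any nonempty subset of $\Omega$. Let $\eps(\cC,p)$ be the least average block error probability of $\cC$ on the BSC with crossover probability $p$. For $\cC=\ker A$ it is also the least error probability in recovering a Bernoulli$(p)$ vector $Z$ from $AZ$.

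One symmetry survives every permutation. If $\ker A_t$ contains the all-one word, as it does when all rows have even weight, then $x_t$ and its complement produce the same message. We therefore call $x,x'\in\Omega^L$ \emph{$\delta$-antipodal} if each $|x_t+x'_t|$ is either at most $\delta N$ or at least $(1-\delta)N$, and the second case occurs for some $t$. For $\delta<1/3$ a pairwise $\delta$-antipodal list has at most $2^L$ members, because distinct members are far from a fixed member at distinct sets of terminals.

\begin{theorem}
For every $L\ge1$ and $0<\delta<1/3$ there are $\Gamma,c>0$ with the following property. Let $N\ge 1$, let $\cC_1,\dots,\cC_L\subset\Omega$ be any codes, and let $p_t\in(0,1/2]$ satisfy $r_t:=h(p_t)-\delta\ge0$. For every $r$-thin set $\cS$ there is a randomized decoder for (\ref{model}) that outputs a pairwise $\delta$-antipodal list of inputs consistent with $(\pi,Y)$, such that for every $x\in\cS$,
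\begin{equation}
\Pr(x\text{ is not in the list})\le\Gamma\sum_{t=1}^L\eps(\cC_t,p_t)+\Gamma e^{-cN}.
\label{main}
\end{equation}
\end{theorem}

If no code has two words at distance $(1-\delta)N$ or more, the list has at most one member. Otherwise each terminal may append $m$ uniformly random parity checks, which resolve the list except with probability $2^{L-m}$. Even one source bit per terminal, taken at an independent uniform position, resolves it except with probability $2^L\delta$.

The form of (\ref{main}) is forced, already for $L=1$. Without the permutation, $\cS$ could lie inside a linear code. The factor $\Gamma$ must depend on $\delta$. Indeed, the code $\{0,v\}$ with $|v|=1$ has $\eps=p$, but fails with probability about $r/2$ on a subcube of dimension $rN$, and $h(p)/p$ is unbounded. The exponential term is also needed. If $\cC=\cS=\{0,v\}$ with $|v|=N/2$, the average error is at least $2^{-N-1}$, whereas $\eps\le(4p)^{N/4}$.

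The proof has three stages. An interpolation reduces the number of candidates to $2^{\eta N}$, for any $\eta>0$. This is far from block decoding, since a single wrong candidate is already an error. We then exclude candidates close to the truth, and finally those at macroscopic distance.

Throughout the proof, $c>0$ and the constants in $O(\cdot)$ depend only on $L$ and $\delta$. Write $\eps_t=\eps(\cC_t,p_t)$. By enlarging $\Gamma$ we may assume that $N$ is large and $\eps_t\le1/8$. Put
\[
r'_t=r_t+\delta/2,\qquad p'_t=h^{-1}(r'_t),\qquad p_0=h^{-1}(\delta/2).
\]
Then $r'_t\le1-\delta/2$ and $p'_t\ge p_0$. Since $h$ is subadditive, also $p_t-p'_t\ge p_0$.

We need two standard tools. The first is Mrs.\ Gerber's lemma \cite{WZ}: for each $b\in[0,1]$ the function
\[
\psi_b(s)=h(b*h^{-1}(s))
\]
is convex on $[0,1]$. It is nondecreasing. Moreover $\psi_b(s)-s$ is nonincreasing, being the information that a BSC of noise entropy $s$ gives about a Bernoulli$(b)$ bit.

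Consider a channel that draws a crossover probability $q$, reveals it and applies the corresponding BSC, and suppose that $\E h(q)\le h(p)$. By the facts above it gives at least as much information as the BSC with parameter $p$, for every $b$. Replacing one channel use at a time, we get for every random word $U$
\begin{equation}
H(U\mid\text{output of $N$ independent uses})\le H(U\mid U+Z),\qquad Z\sim\text{Bernoulli}(p)^N.
\label{capable}
\end{equation}
This is the comparison behind \cite{Sasoglu}.

The second tool is the \emph{exposure martingale} of a function $g$ of $\pi$ and of independent noise bits. We reveal $\pi_1(1),\dots,\pi_L(N)$, and then the noise. The increment at $\pi_t(j)$ is a conditional expectation of the change in $g$ when $\pi_t(j)$ is exchanged with $\pi_t(j')$, for $j'$ uniform on $\{j,\dots,N\}$. The increment at a noise bit is a conditional expectation of the change when that bit is resampled.

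We begin by turning an error probability into an entropy, without the factor $N$ of Fano's inequality. The argument is related to \cite{TZ,Sam}.

\begin{lemma}\label{expurgate}
Each $\cC_t$ has a subcode $\cC'_t$ of relative size at least $1-4\eps_t$ with the following properties, where $Z\sim\mathrm{Bernoulli}(p'_t)^N$ is independent of $U$. For every random $U\in\cC'_t$ we have $H(U\mid U+Z)=O(1)$. For $U$ uniform on $\cC'_t$,
\begin{equation}
H(U\mid U+Z)=O(\eps_t),\qquad \E\sum_{u'\in\cC'_t\setminus\{U\}}p_0^{|U+u'|}=O(\eps_t).
\label{small}
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $t$. Put $\rho=p/(1-p)\ge p_0$ and
\[
f_u(z)=\ln\sum_{u'\in\cC}\rho^{|z+u+u'|-|z|}\ge0,\qquad s_u=\E_p\,e^{-f_u},\qquad \varphi(u)=\E_{p'}f_u,
\]
where the subscript gives the bias of $z$. When $u$ is sent over the BSC with parameter $p$, a sample from the posterior equals $u$ with probability $s_u$. So the mean of $s_u$ is at least $(1-\eps)^2\ge 1-2\eps$, and $\cC'=\{u:s_u\ge1/2\}$ has the stated size.

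The function $f_u$ is nondecreasing in each bit, with increments at most $\Delta=2\ln(1/p_0)$. Its partial averages have the same property. For $\lambda=\min(1,2p_0/\Delta)$ and $0\le a\le\Delta$,
\[
1-p+pe^{-\lambda a}\le e^{-p\lambda a(1-\lambda\Delta/2)}\le e^{-\lambda p'a}.
\]
Applying this to one bit after another gives $s_u\le\E_pe^{-\lambda f_u}\le e^{-\lambda\varphi(u)}$. Hence $\varphi(u)\le2(1-s_u)/\lambda$ on $\cC'$. There $\varphi$ is bounded by $1/\lambda$ and has mean at most $4\eps/\lambda$.

For any law of $U$, Gibbs' inequality gives $H(U\mid U+Z)\ln2\le\E\varphi(U)$. Finally $\sum_{u'\ne u}p_0^{|u+u'|}\le e^{f_u(0)}-1\le e^{\varphi(u)}-1=O(\varphi(u))$ on $\cC'$.
\end{proof}

From now on we replace $\cC_t$ by $\cC'_t$. This costs at most $4\sum_t\eps_t$ in (\ref{main}).

Next comes the interpolation. We replace the source bits in (\ref{model}) by independent noise, one at a time, and keep the freedom to reveal source bits at a price of $r_t$ each. We borrow the ideas of interpolating conditional entropies \cite{Mon05}, of adapting the path \cite{BM}, of revealing bits to remove correlations \cite{Mon08}, and of obtaining concentration at an extremal point \cite{Mourrat}.

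\begin{lemma}\label{interp}
Let $r\in[0,1]^L$ be arbitrary, let $\cS$ be $r$-thin, and let $Z_t\sim\mathrm{Bernoulli}(h^{-1}(r_t))^N$. Let $V=(X,U)$ have any law on $\cS\times\Omega^L$, with $V,\pi,Z_1,\dots,Z_L$ independent. Then
\[
H(V\mid\pi,\,U+\pi X)\le H(U\mid U+Z)+O(N^{5/6}),
\]
with a constant depending only on $L$.
\end{lemma}

\begin{proof}
Let $M=\lceil N^{5/6}\rceil$. For integers $0\le n_t\le N-2M$ and $0\le k_t\le N-n_t$, let $D(n,k)$ consist of $\pi$ and, for each $t$, the bits
\[
U_{t,j}+(\pi_tX_t)_j\ \ (j\le n_t),\qquad U_{t,j}+Z_{t,j}\ \ (j>n_t),\qquad(\pi_tX_t)_j\ \ (j>N-k_t).
\]
Put $\omega(y)=2(M-y)_+^2/M$ and $\Pi_t(n,k)=r_t(N-n-k)+\omega(k)+\omega(N-n-k)$. For a law $Q$ of $V$ define
\[
\Phi_n(Q,k)=H_Q(V\mid D(n,k))-H_Q(U\mid U+Z)-\sum_t\Pi_t(n_t,k_t),
\]
and let $G(n)$ be the maximum over all $k$ and all $Q$ on $\cS\times\Omega^L$.

Take $n_t=N-2M$ and $k_t=M$ for all $t$. Then only $3LM$ bits of $D(n,k)$ are missing from $(\pi,U+\pi X)$, and $\Pi_t\le M$. So the difference of the two entropies in the lemma is at most $G(n)+4LM$. It suffices to prove that $G(0)\le0$, and that lowering one $n_t$ by one lowers $G$ by at most $O(N^{-1/6})$.

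\emph{The endpoint.} Let $y_t=1-k_t/N$, and label the terminals so that $0=y_0\le y_1\le\dots\le y_L$. Bits revealed in random order have nonincreasing entropy increments \cite{Han}. Therefore
\begin{align*}
H(V\mid D(0,k))-H(U\mid U+Z)&\le\sum_ty_tH(X_t\mid X_{<t})\\
&=\sum_t(y_t-y_{t-1})H(X_{\ge t}\mid X_{<t})\le N\sum_ty_tr_t ,
\end{align*}
where the last step uses thinness. Thus $G(0)\le0$.

\emph{Consequences of maximality.} Let $(Q,k)$ attain $G(n)$, and fix $t$ with $n_t\ge1$. Only this terminal will vary, so we drop its index and write $\xi_j=(\pi X)_j$. We have $M/2<k<N-n-M/2$. Otherwise a unit step of $k$ towards the middle would gain at least $2(M-1)/M>1$ in the terms $\omega$ and lose at most $1$ in the others.

Let $D_k$ be $D(n,k)$ without the bit $U_n+\xi_n$, and let $\Phi'$ be $\Phi_n$ computed with $D_k$. Since $\Phi_n\le\Phi'\le\Phi_n+1$, the pair $(Q,k)$ maximizes $\Phi'$ to within $1$. For $1\le m\le M/2$ put
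\[
s=H(\xi_n\mid D_k),\qquad \iota=-\log Q(\xi_{N-k-m+1},\dots,\xi_{N-k}\mid D_k),
\]
\[
\sigma_-=\Pi(n,k-m)-\Pi(n,k),\qquad\sigma_+=\Pi(n,k)-\Pi(n,k+m).
\]
Then $\sigma_--\sigma_+\le8m^2/M$. The unobserved $\xi_j$ are interchangeable, so each of the last $m$ revealed bits had entropy at least $s$ when it was revealed. Comparison with $(Q,k-m)$ gives $ms\le\sigma_-+1$.

Let $\chi$ be the indicator of $\E[\iota\mid V]<\sigma_+$, and let $Q_0,Q_1$ be the laws of $V$ given $\chi=0,1$. We compare with $(Q_0,k)$ and $(Q_1,k+m)$. Revealing the $m$ further bits lowers $-\log Q(V\mid D_k)$ by $\iota$. Conditioning on $\chi$ costs at most one bit in each of the two cases, and can only lower $H(U\mid U+Z)$. Hence
\[
\Phi'(Q,k)+1\ge\E\,\Phi'(Q_\chi,k+\chi m)\ge\Phi'(Q,k)+\E[\chi(\sigma_+-\iota)]-2 .
\]
Together these bounds give
\begin{equation}
\E\bigl(ms-\E[\iota\mid V]\bigr)_+\le4+8m^2/M.
\label{stable}
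\end{equation}

\emph{Decorrelation.} By interchangeability and subadditivity, $mH(\xi_n\mid U_n,D_k)\ge\E\iota-1$. So (\ref{stable}) with $m=\lfloor\sqrt M\rfloor$ yields $I(U_n;\xi_n\mid D_k)=O(M^{-1/2})$. Let $b=Q(U_n=1\mid D_k)$ and $\vartheta_j=Q(\xi_j=1\mid D_k)$. Pinsker's inequality and the bound $|h(a)-h(a')|\le h(\min(|a-a'|,1/2))$ give
\begin{equation}
H(U_n+\xi_n\mid D_k)\ge\E h(b*\vartheta_n)-O(M^{-1/4}\log M).
\label{decor}
\end{equation}

\emph{Self-averaging.} The variable $\iota$ is the difference of two variables of the form $g=-\log Q(\text{observed bits}\mid\pi)$. An exchange in $\pi$, or the resampling of a noise bit, affects the definition of at most two observed bits. Write $g$ as the surprisal of the other bits, which is unchanged, plus the conditional surprisal of these bits. The latter has bounded second moment, since these bits take at most four values. The change preserves the joint law of $(V,\pi,Z)$. So the exposure martingale gives $\E\,\mathrm{Var}(\iota\mid V)=O(N)$.

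Let $\bar s$ be the average of $h(\vartheta_j)$ over $n\le j\le N-k$. Let $\mathcal F$ be $D_k$ with the order of $\pi(n),\dots,\pi(N-k)$ forgotten. The posterior of $V$ does not depend on that order. Given $\mathcal F$, therefore, $b$ and $\bar s$ are fixed and the $\vartheta_j$ are in uniformly random order. By subadditivity $\E[\iota\mid\mathcal F]\le m\bar s$. Taking $m=\lfloor N^{2/3}\rfloor$ in (\ref{stable}),
\[
\E(s-\bar s)_+\le\frac1m\E(ms-\iota)_+=O\Bigl(\frac mM+\frac{\sqrt N}m\Bigr)=O(N^{-1/6}).
\]

\emph{The replacement.} Mrs.\ Gerber's lemma gives $\E[h(b*\vartheta_n)\mid\mathcal F]\ge\psi_b(\bar s)\ge\psi_b(r)-(r-\bar s)_+$. Also $\E\psi_b(r)=H(U_n+Z_n\mid D_k)$. With (\ref{decor}) we obtain
\[
\Theta:=H(U_n+\xi_n\mid D_k)-H(U_n+Z_n\mid D_k)\ge-(r-s)_+-O(N^{-1/6}).
\]
Passing from $D(n,k)$ to $D(n-1,k)$ raises the entropy of $V$ by exactly $\Theta+r$. Revealing one more source bit lowers it by at most $s$. Moreover $\Pi(n-1,k)\le\Pi(n,k)+r$ and $\Pi(n-1,k+1)\le\Pi(n,k)$. The better of these two choices gives
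\[
G(n-1)\ge G(n)+\Theta+(r-s)_+\ge G(n)-O(N^{-1/6}).\qedhere
\]
\end{proof}

A bound on the mean entropy gives only a weak bound on the probability that a short list fails. Because Lemma~\ref{interp} holds for all laws, we can apply it to the least favourable one and obtain an exponential bound for each input.

\begin{lemma}\label{list}
Let $\eta>0$ depend only on $L$ and $\delta$, and let $\cS'$ be $r'$-thin. From $(\pi,u+\pi x)$ one can produce a random list of size at most $2^{\eta N}$ which, for every $(x,u)\in\cS'\times\prod_t\cC_t$, contains $(x,u)$ with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
Choose $\zeta\in(0,1/2)$ with $Lh(\zeta)\le\eta/4$, and obtain $\tilde Y$ by adding Bernoulli$(\zeta)$ noise to $Y$. Let $Q$ maximize
\[
H_Q(V\mid\pi,\tilde Y)=H(Q)+LNh(\zeta)-H_Q(\tilde Y\mid\pi)
\]
over laws on $\cS'\times\prod_t\cC_t$. By Lemmas~\ref{expurgate} and~\ref{interp} the maximum is at most $LNh(\zeta)+O(N^{5/6})\le\eta N/2$.

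All transition probabilities are positive, so $H_Q(\tilde Y\mid\pi)$ has bounded derivatives in $Q$, and the maximizer has full support. The Lagrange condition says that $\E[-\log Q(v\mid\pi,\tilde Y)\mid V=v]$ does not depend on $v$. It is thus at most $\eta N/2$ for every $v$.

Each likelihood is a product of factors in $[\zeta,1]$. So, for fixed $v$, an exchange in $\pi$ or a change of one noise bit moves $\log Q(v\mid\pi,\tilde Y)$ by at most $4\log(1/\zeta)$. By Azuma's inequality for the exposure martingale, the list $\{v:Q(v\mid\pi,\tilde Y)\ge2^{-\eta N}\}$ has the required property.
\end{proof}

We can now describe the decoder. There are finitely many deterministic decoders. By the minimax theorem it is enough to prove (\ref{main}) on average over $X\sim P$, for each law $P$ on $\cS$, with a decoder that may depend on $P$. For $P(x)>0$ let $P_t(x)$ be the conditional probability of $x_t$ given the other words $x_{-t}$, and let
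\[
\theta_{t,i}(x)=P(X_{t,i}=1\mid x_{-t},\,x_{t,1},\dots,x_{t,i-1}).
\]
Fix $\alpha\in(0,1/4]$ with $h(\alpha)-\log(1-\alpha)\le\delta/4$, and define the local fields
\[
\ell_{t,i}(x)=(-1)^{x_{t,i}}\ln\frac{1-\theta_{t,i}(x)*\alpha}{\theta_{t,i}(x)*\alpha}\in[-\Lambda,\Lambda],\qquad\Lambda=\ln(1/\alpha).
\]
For a real vector $\ell$ and a word $d$, write $\langle\ell,d\rangle=\sum_{j:d_j=1}\ell_j$. The remaining constants are
\[
\kappa=\frac{\alpha\delta\,e^{-2\Lambda-1}}{2+2\Lambda},\qquad\kappa'=(2\alpha\kappa)^2,\qquad B=\lceil12/\delta\rceil,\qquad\eta=\frac{\delta\gamma}{2304B},
\]
where $\gamma\in(0,\delta]$ is so small that $e(2\gamma)^{\kappa'}\le p_0^L$.

Divide $\{1,\dots,N\}$ into $B$ intervals with lengths between $N/(2B)$ and $2N/B$. The letter $I$ will denote a union of one, two or three of them, so $|I|\le\delta N/2$. Let $D_{t,I}$ be what remains of $(\pi,Y)$ when we keep the set $J=\pi_t^{-1}(I)$ but erase the values of $\pi_t$ and $Y_t$ on $J$. Let $\cL_{t,I}$ consist of the $\lfloor2^{\eta N}\rfloor$ most probable values of $U$ given $D_{t,I}$, or of all possible values if there are fewer.

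A \emph{candidate} is a pair $(x,u)$ with $P(x)>0$, $u\in\prod_t\cC_t$ and $u+\pi x=Y$. It is \emph{admissible} if it passes three tests for every $t$:
\begin{itemize}
\item[(A)] $P_t(x)\ge2^{-N(r_t+\delta/8)}$;
\item[(B)] $\langle\pi_t\ell_t(x),u_t+v\rangle>\kappa|u_t+v|$ for all $v\in\cC_t\setminus\{u_t\}$;
\item[(C)] $u\in\cL_{t,I}$ for all $I$.
\end{itemize}
Two distinct candidates \emph{conflict} if $x$ and $x'$ are not $\gamma$-antipodal. The decoder outputs every admissible $x$ that conflicts with no admissible $x'$ having $P(x')\ge P(x)$. Its output is pairwise $\gamma$-antipodal, hence pairwise $\delta$-antipodal.

Test (B) is the central one. The fields of the true word are unknown to the decoder, since they depend on that word. However, every candidate generates fields of its own, and we require it to be a ground state in those fields, with a gap proportional to the distance.

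\begin{lemma}\label{admissible}
The true pair $(X,U)$ is admissible except with probability $O(\sum_t\eps_t+e^{-cN})$.
\end{lemma}

\begin{proof}
By thinness, test (A) fails at $t$ with probability at most $2^{-\delta N/8}$.

For test (C), replace the bits $X_{t,I}$ by independent uniform bits. The new source lies in a union of $2^{|I|}$ translates of $\cS$, which is $r'$-thin. Its data consist of $D_{t,I}$ and of variables that are independent of $U$ given $D_{t,I}$. So $\cL_{t,I}$ is an optimal list for $U$ given these data, and by Lemma~\ref{list} it fails with probability at most $e^{-cN}$.

For test (B), fix $t$ and drop it from the notation. Put $q_i=\min(\theta_i,1-\theta_i)$ and $a_i=|\ell_i|$. Given the other words and the bits before $i$, the field $\ell_i(X)$ equals $-a_i$ with probability $q_i$, and $a_i$ otherwise. Let $\mu$ be the average of these $N$ conditional laws. Let $\mu'$ be the same average with $q_i*\alpha$ in place of $q_i$, and let $\hat\mu$ be the empirical law of the $\ell_i(X)$. Write $\|\mu-\hat\mu\|$ for the supremum of $\int\phi\,d(\mu-\hat\mu)$ over 1-Lipschitz $\phi$. We claim that, except with probability $O(e^{-cN})$,
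\begin{equation}
\|\mu-\hat\mu\|\le\kappa,\qquad\frac1N\sum_ih(q_i*\alpha)\le r'.
\label{good}
\end{equation}

The first bound follows from Azuma's inequality, applied to a finite net of 1-Lipschitz functions on $[-\Lambda,\Lambda]$ that vanish at $0$. For the second, let $\tilde P_i\in[\alpha,1]$ be the probability that a Bernoulli$(\theta_i*\alpha)$ law gives to the actual bit $X_i$. The conditional mean of $-\log\tilde P_i$ is at least $h(q_i)$, and $\prod_i\tilde P_i\ge(1-\alpha)^NP_t(X)$. So Azuma's inequality and (A) give $N^{-1}\sum_ih(q_i)\le r+\delta/4-\log(1-\alpha)$. Now use $h(q*\alpha)\le h(q)+h(\alpha)$.

Condition on a value $X=x$ satisfying (\ref{good}). The laws of $\pi$ and $U$ are unchanged. Put
\[
F(\ell)=\ln\sum_{v\in\cC}e^{-\langle\ell,U+v\rangle}\ge0 .
\]
The measure $\mu'$ is the law of the log-likelihood ratio, in favour of the input, of the channel that picks $i$ uniformly, reveals it and flips its input with probability $q_i*\alpha$. For a vector $\ell'$ of independent samples from $\mu'$, the mean $\E F(\ell')$ is thus $\ln2$ times the entropy of $U$ given the output. By (\ref{capable}) and (\ref{small}), $\E F(\ell')=O(\eps)$.

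Obtain $\nu$ from $\hat\mu$ by moving its uppermost mass $\kappa$ to the point $-\Lambda$. Then $\|\nu-\mu\|\le(1+2\Lambda)\kappa$. As a function of one coordinate, $F$ has the form $g(y)=\ln(\beta_0+\beta_1e^{-y})$ with $\beta_0>0$ and $\beta_1\ge0$. On $[-\Lambda-1,\Lambda]$, the function $-g'$ lies between $\tau:=-g'(\Lambda)$ and $e^{2\Lambda+1}\tau$. We have $a_i\ge1-2q_i$ and $(1-2q_i)^2\ge1-h(q_i)$, and the average of $1-h(q_i)$ is at least $\delta/2$. Hence
\[
\int g\,d\mu'-\int g\,d\mu=\frac\alpha N\sum_i(1-2q_i)\bigl(g(-a_i)-g(a_i)\bigr)\ge\alpha\delta\tau,
\]
while
\[
\int g(y-\kappa)\,d\nu(y)-\int g\,d\mu\le(2+2\Lambda)\kappa\,e^{2\Lambda+1}\tau=\alpha\delta\tau .
\]
Let $\ell^\#$ consist of independent samples from $\nu$. Replacing one coordinate at a time gives $\E F(\ell^\#-\kappa)\le\E F(\ell')=O(\eps)$, where $\kappa$ is subtracted from every coordinate. If (B) fails with $\ell^\#$ in place of $\pi\ell(x)$, then $F(\ell^\#-\kappa)\ge\ln2$. This has probability $O(\eps)$.

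It remains to compare $\ell^\#$ with $\pi\ell(x)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution function of $\ell^\#$ is uniformly within $\kappa$ of that of $\nu$, except with probability $2e^{-2\kappa^2N}$. It also equals $1$ wherever that of $\nu$ does. On this event every order statistic of $\ell^\#$ is at most the corresponding order statistic of $\ell(x)$. Arrange $\ell^\#$ in the same order as $\ell(x)$ and apply $\pi$ to both. The first vector again consists of independent samples from $\nu$, and on the same event it is coordinatewise at most the second. Since (B) is monotone in the fields, the lemma follows.
\end{proof}

Two candidates cannot both pass test (B) unless their predictions $\theta$ differ at the positions where the candidates differ. Those positions are random, so the predictions must then differ at many other positions as well. This is very costly when the candidates are close.

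\begin{lemma}\label{near}
With probability at most $O(\sum_t\eps_t)$, the pair $(X,U)$ is admissible and there is another admissible $(x',u')$ with $P(x')\ge P(X)$ and $|X_t+x'_t|\le\gamma N$ for all $t$.
\end{lemma}

\begin{proof}
Fix $U=u$ and $u'\ne u$. Choose $t$ maximizing $w=|u_t+u'_t|$, and suppose that $w\le\gamma N$. The competitor of $x$ is $x'=x+d$, where the $d_s=\pi_s^{-1}(u_s+u'_s)$ are independent and uniform among the words of their weights.

Put $\Delta_i=\theta_{t,i}(x)-\theta_{t,i}(x')$. Adding the inequalities (B) of the two candidates gives $\langle\ell_t(x)+\ell_t(x'),d_t\rangle>2\kappa w$. Where $d_{t,i}=1$ the two signs $(-1)^{x_{t,i}}$ and $(-1)^{x'_{t,i}}$ are opposite, so $|\ell_{t,i}(x)+\ell_{t,i}(x')|\le|\Delta_i|/\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Sigma:=\sum_{i:\,d_{t,i}=1}\Delta_i^2\ge\kappa'w .
\label{differ}
\end{equation}
Since $P(x')\ge P(x)$, the probability that $u'$ produces the event is at most
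\begin{equation}
\E_d\sum_x\sqrt{P(x)P(x+d)}\;\mathbf 1\{\Sigma\ge\kappa'w\}.
\label{bhat}
\end{equation}

Fix $x_{-t}$ and $d_{-t}$, with $x_{-t}$ and $x_{-t}+d_{-t}$ both of positive probability. Put $z=w/N$ and $\beta=1/(2\gamma)\ge1$, so that $z\beta\le1/2$. We claim that
\begin{equation}
\sum_{x_t,d_t\in\Omega}\sqrt{P_t(x)P_t(x+d)}\;z^{|d_t|}\beta^{\Sigma}\le(1+z)^N .
\label{gen}
\end{equation}
Sum over the pairs $(x_{t,i},d_{t,i})$ in the order $i=N,\dots,1$. At step $i$ the two predictions $\theta,\theta'$ are fixed by the earlier bits. The terms with $d_{t,i}=0$ contribute the factor
\[
\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}\le1-\Delta_i^2/2 .
\]
Those with $d_{t,i}=1$ contribute at most $z\beta^{\Delta_i^2}\le z+z\beta\Delta_i^2\le z+\Delta_i^2/2$. The total is at most $1+z$, which proves (\ref{gen}).

Now use $(1+z)^N\le e^w$ and $\binom Nw\ge z^{-w}$, and sum over $x_{-t}$ with the Cauchy--Schwarz inequality. This bounds (\ref{bhat}) by
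\[
\bigl(e\beta^{-\kappa'}\bigr)^w\le p_0^{Lw}\le\prod_sp_0^{|u_s+u'_s|}.
\]
Sum over $u'\neq u$ and average over $u$. By (\ref{small}) the result is at most $\prod_s(1+O(\eps_s))-1=O(\sum_s\eps_s)$.
\end{proof}

For distant competitors a union bound over the whole code is too large. Test (C) restricts it to a short list, which is fixed while a part of the permutation is still random.

\begin{lemma}\label{far}
With probability at most $O(e^{-cN})$, the pair $(X,U)$ is admissible and there is an admissible $(x',u')$ with $P(x')\ge P(X)$ and $\gamma N<|X_t+x'_t|<(1-\gamma)N$ for some $t$.
\end{lemma}

\begin{proof}
Call one of the $B$ intervals, $I_1$, \emph{predictable} for $x$ if the probability of $x_{t,I_1}$, given $x_{-t}$ and the earlier bits of $x_t$, is at least $2^{-(1-\delta/2)|I_1|}$. On the event of the lemma some $I_1$ is predictable for $X$, by (A) and the chain rule. There is also an interval on which $X_t+x'_t$ has a fraction at least $\gamma$ of ones, and one on which it has a fraction at least $\gamma$ of zeros.

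Let $I$ be the union of these intervals and $n=|I|$. Each of them has length at least $n/12$. So the weight $w$ of $X_t+x'_t$ on $I$ satisfies
\begin{equation}
\gamma/12\le w/n\le1-\gamma/12.
\label{balanced}
\end{equation}
There are $O(1)$ choices of $(t,I_1,I)$, and we fix one.

Condition on $D_{t,I}$. The erased bijection $J\to I$ is uniform and independent of $(X,U)$. Each possible value $u$ of $U$ determines all source bits other than $y=x_{t,I}$. Let $G_u$ be the set of $y$ for which $I_1$ is then predictable. Fixing first the bits in $I\setminus I_1$, we see that $|G_u|\le2^{n-\delta n/24}$.

Put $g_u(y)=\Pr(U=u,\,X_{t,I}=y\mid D_{t,I})^{1/2}$. This is proportional to $\sqrt{P(x)}$, with a factor that does not depend on $(u,y)$. The conditional probability of our event is therefore at most
\begin{equation}
\sum_{u,u'}\E_d\sum_{y\in G_u}g_u(y)\,g_{u'}(y+d).
\label{farsum}
\end{equation}
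Here $u,u'\in\cL_{t,I}$, the weight $w$ of $u_t+u'_t$ on $J$ satisfies (\ref{balanced}), and $d\in\{0,1\}^I$ is uniform among the words of weight $w$.

At the cost of a factor $n+1$ we may take $d$ to be Bernoulli$(w/n)^n$ instead. Write $T_\rho g(y)=\E g(y+d)$, where $\rho=1-2w/n$. Bonami's inequality \cite{Bonami} states that $\|T_\rho g\|_2\le\|g\|_{1+\rho^2}$ for the uniform probability measure. As in \cite{KKL}, H\"older's inequality then gives, for $g$ supported on $G_u$,
\[
\|T_\rho g\|_2\le\bigl(2^{-n}|G_u|\bigr)^{(1-\rho^2)/4}\|g\|_2\le2^{-\delta\gamma n/576}\|g\|_2\le2^{-2\eta N}\|g\|_2 .
\]
We used $1-\rho^2\ge\gamma/6$ and $n\ge N/(2B)$. Apply this to $g=g_u\mathbf 1_{G_u}$. Since $T_\rho$ is self-adjoint, (\ref{farsum}) is at most
\[
(n+1)2^{-2\eta N}\Bigl(\sum_{u\in\cL_{t,I}}\Pr(U=u\mid D_{t,I})^{1/2}\Bigr)^2\le(N+1)2^{-\eta N}.\qedhere
\]
\end{proof}

If $X$ is missing from the output, then either $(X,U)$ is not admissible, or one of the events of Lemmas~\ref{near} and~\ref{far} occurs. With Lemma~\ref{admissible}, this proves the theorem.

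We turn to the phase diagram. Let each $A_t$ now be a sequence of matrices with $NR_t+o(N)$ rows, and define its \emph{Bernoulli threshold}
\[
r_t^*=\sup\{h(p):\ 0\le p\le1/2,\ \eps(\ker A_t,p)\to0\}.
\]
For a random ensemble $\eps$ denotes the ensemble average, which is allowed because (\ref{main}) is linear in $\eps$, and entropies are conditioned on the matrices. The partition function of \cite{Murayama} is the probability of the received messages. So the free energy, measured in bits, is $\mathsf F=N^{-1}H(A_1\pi_1X_1,\dots,A_L\pi_LX_L\mid\pi)$.

\begin{corollary}
Let $X$ be jointly stationary and ergodic, and let $\mathsf H$ denote entropy rates.
\begin{itemize}
\item[(a)] Let each terminal append one source bit at a random position. If
\[
\mathsf H(X_T\mid X_{T^c})<r^*(T)\qquad\text{for all nonempty }T,
\]
then the block error probability of optimal joint decoding tends to zero. Conversely, it does not tend to zero if some $X_t$ is a Bernoulli source, independent of the others, with entropy in $(r_t^*,1)$.
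\item[(b)] With minima over all $T\subset\{1,\dots,L\}$,
\[
\min_T\{\mathsf H(X_{T^c})+r^*(T)\}-o(1)\le\mathsf F\le\min_T\{\mathsf H(X_{T^c})+R(T)\}+o(1).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) Apply the theorem to (\ref{typical}), with $\delta$ small and with $p_t$ such that $\eps_t\to0$ and $h(p_t)$ is close to $r_t^*$. The limiting error is at most $2^L\delta$, and $\delta$ is arbitrary.

For the converse, suppose that the error vanishes with the extra bit. Without that bit, the posterior of $X_t$ is then concentrated on two words. Typical Bernoulli$(p)$ words with $p<1/2$ agree in a positive fraction of positions, so the extra bit fails to separate them with probability bounded below. The second word must therefore have vanishing mass. This gives $\eps(\ker A_t,p)\to0$, contrary to $h(p)>r_t^*$.

(b) The upper bound holds because the messages outside $T$ are functions of $X_{T^c}$ and $\pi$. For the lower bound, $T\mapsto\mathsf H(X_T)$ is the rank function of a polymatroid. By Edmonds' theorem \cite{Edmonds}, the largest coordinate sum of a point $y\le r^*$ of this polymatroid is $\min_T\{\mathsf H(X_{T^c})+r^*(T)\}$. Extend such a point to a base $r\ge y$. Then $\sum_tr_t=\mathsf H(X)$ and $r(T)\ge\mathsf H(X_T\mid X_{T^c})$ for all $T$.

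For any $\delta>0$ the source thus lies, with probability tending to one, in a set that is thin for the rates $\min(r_t+\delta,1)$. Lemma~\ref{interp} bounds its entropy given $\pi$ and the messages by $\sum_tH(Z_t\mid A_tZ_t)+o(N)$. The entropy $H(A_tZ_t)$ is nondecreasing in the bias of $Z_t$ up to $1/2$. So Fano's inequality gives $H(Z_t\mid A_tZ_t)\le N(r_t+\delta-r_t^*)_++o(N)$. Letting $\delta\to0$ yields $\liminf\mathsf F\ge\sum_t\min(r_t,r_t^*)\ge\sum_ty_t$.
\end{proof}

Suppose that the codes achieve the capacity of the BSC, so that $r^*=R$. Then they attain the whole interior of the SW region, without time sharing or source splitting. For two terminals, part (b) becomes
\[
\mathsf F\to\min\{\mathsf H(X_1,X_2),\ \mathsf H(X_1)+R_2,\ R_1+\mathsf H(X_2),\ R_1+R_2\}.
\]
These are the four free energies of \cite{Murayama}. They hold for every such pair of codes, in particular for interleaved Reed--Muller codes by \cite{AS}.

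Gallager's ensembles are invariant under column permutations, so they need no interleaver. For any finite column weights $C_t$ and row weights $K_t$, the phase of perfect decoding lies between the SW conditions at $r^*$ and those at $R$, where $R_t=C_t/K_t$. Bernoulli sources attain the inner boundary. For $(C,K)=(6/2,6)$, the case of rate $1/2$ examined in \cite{Murayama}, a nonrigorous numerical estimate puts the BSC threshold near $p=0.10$ \cite{Franz}, that is, $r^*\approx0.47$. With this value the loss is at most about $0.03$ bit per symbol at each terminal, for every ergodic source.

Two further consequences use the generality of $\cS$ and of the codes. First, the decoder need not know the source. Take any conditional prefix code, for example a conditional Lempel--Ziv code as in \cite{Merhav}. The tuples for which every $x_T$ has a description of at most $Nr(T)$ bits given $x_{T^c}$ form an $r$-thin set. One decoder therefore satisfies (\ref{main}) for each of them.

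Second, the theorem applies to channels. On any multiple-access channel with binary inputs and output $W$, let user $t$ transmit $X_t=\pi_t^{-1}(U_t+Y_t)$, where $Y_t$ is a uniform public scrambling word. Then $X$ is uniform, $(X,W)$ is independent of $(U,\pi)$, and (\ref{model}) holds. So arbitrary codes, linear or not, are decoded up to the antipodal list with block error probability at most $\Pr(X\notin\cS_W)$ plus the right side of (\ref{main}). No assumption on the memory of the channel is needed.

To conclude, a code's block error probability on independent biased bits controls, after random interleaving, its block error probability on all correlated sources of slightly smaller entropy. The near optimality observed in \cite{Murayama} is thus a consequence of good performance on the BSC, and owes nothing to the particular source or to sparsity. Our proof gives very large constants, and it says nothing about the spinodal points that limit belief propagation. Whether an efficient decoder for the BSC can be turned into an efficient decoder for general sources remains open.

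\end{document}
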